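# Computing All Tukey Depths in the Plane Takes Θ(M²) Three-Point Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tukey test for latent faults needs the Tukey depth of each of M points in the plane, a step that its authors price at O(M log M). We prove that this step needs Ω(M²) queries in the worst case, if each query is the sign of a polynomial of any degree in the coordinates of at most three points. For points in general position and additive error M^β, with 0 ≤ β < 1, the randomized complexity in this model is M^{max(1, 2−2β)+o(1)}. For unrestricted algorithms and β < 1/2, any smaller exponent would give an exponential speedup for Max-SAT with clauses of unbounded width.

## 1. Introduction

Gabel, Gilad-Bachrach, Bjørner and Schuster [10] find faulty machines in a datacenter by comparing each machine with its peers. Their Tukey test projects the counters of M machines to the plane at each of T times, and flags machines whose Tukey depth is persistently low. One stated reason for projecting is cost: they give O(M log M) as the complexity of computing all M planar depths.

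That bound is correct for one point. For all M points, the best bound we know of is O(M²), and the best previous lower bound we know of is Ω(M log M). A near-linear algorithm is not implausible. The output consists of only M integers, the superlevel sets of depth are convex, and the deepest point of the whole plane can be found in expected time O(M log M).

### Contribution

We close this gap for algorithms that examine at most three points at a time, and determine how much accuracy they must give up to run faster.

- **An unconditional lower bound.** Computing all depths with additive error Δ ≤ M/60 takes Ω(M + M²/(Δ+1)²) three-point queries, even with randomization (Theorem 1).
- **A barrier for all algorithms.** An exact O(M^{2−ε}) algorithm would solve Max-SAT with n variables and polynomially many clauses of any width in time 2^{(1−ε/2+o(1))n}. The reduction extends to approximate depths (Theorem 2).
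- **A matching algorithm.** For points in general position and every δ > 0, error Δ ≥ 1 is attainable in time O(M^δ(M + M²/Δ²)) using only three-point queries (Theorem 3).

In this model, near-linear cost thus becomes possible at error M^{1/2+o(1)} and no sooner. The hardness also applies to computing just the exact list of flagged machines (Corollary 1). All lower bounds concern worst-case inputs.

## 2. Related Work

Rousseeuw and Ruts [21] compute one planar depth in time O(M log M), and Aloupis et al. [2] show that this is optimal. Chan [3] finds a deepest point in the same expected time. Miller et al. [17] compute all depth contours, and all depths, in time O(M²). The contours can have quadratic total size, but this gives no lower bound for the M depths.

Erickson and Seidel [7] prove a quadratic bound on the orientation queries needed to detect collinear triples. Munteanu, Omlor and Phillips [18] transfer such bounds to halfspace discrepancy. Their reduction pairs points of opposite colors so that they cancel, whereas depth counts every point positively. Our first construction uses the three parallel lines of Gajentaan and Overmars [11]. It adapts the quadratic perturbation that Erickson [6] used against linear queries to polynomial queries.

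Bounds of this type can fail when queries involve more inputs [12], so we also give a reduction. The customary starting points are no longer available. The 3SUM hypothesis has been refuted [1], as have fixed-width SETH (see [15]) and the Max-3-SAT hypothesis [9]. We start from Max-SAT of unbounded width, for which we know of no (2−ε)^n algorithm. Kundu et al. [15] list hypotheses on unrestricted CNF-SAT among those not known to be ruled out.

The arithmetic part of our reduction uses Chebyshev approximation [19] and Chinese remaindering, which also appears in geometric hardness proofs such as [4]. We claim no novelty for these devices. See Fischer [8] for recent work on geometric hardness beyond 3SUM. Our contribution is to realize the resulting arithmetic problem by planar depths.

Matheny and Phillips [16] approximate halfplane counts by alternating cuttings with sampling. Lemma 6 follows their scheme, with a partition that needs only orientation queries.

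## 3. Framework and Methods

### 3.1. Notation

For a set P of M points in the plane, Depth(q) is the least number of points of P in a closed halfplane containing q. An algorithm has *error* Δ if it outputs, for every q ∈ P, a number within Δ of Depth(q). *General position* means that the points are distinct and no three are collinear.

### 3.2. Framework Assumptions

- A *three-point query* returns the sign of a real polynomial, of any degree, in the coordinates of at most three input points. Examples are orientations of triples, comparisons of coordinates, and comparisons of slopes or distances from a common point.
- A *three-point algorithm* is, for each M, a probability distribution on finite decision trees of such queries. Its cost is the largest number of queries on a path.
- A randomized algorithm must get all its outputs right simultaneously with probability at least 2/3 on every input in general position.

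The dual line arrangement determines all depths and can be built with O(M²) orientation queries and coordinate comparisons [5]. So O(M²) is an upper bound in this model.

### 3.3. Probes and Guards

Both lower bounds use one device for restricting the halfplanes that matter. Let S ≥ 1, let B be a multiset of points, and let y₁ < … < y_N lie in [−S, S] with gaps at least 1/4. Define

$$\mathrm{cnt}_\sigma(s,y)=|\{(X,Y)\in B:\ Y\le sX+y+\sigma\}|.$$

Add to B the *probes* q_k = (0, y_k). Add also two groups of *guards*, at (1, 3S) and (−1, 3S), each with more than |B| + N points. The total size can be any M ≥ 3(|B| + N) + 2.

Number the points 1, …, M and move point l by ξ(l, l²). Call the result P. The orientation determinant of any triple is a quadratic in ξ whose leading coefficient is a nonzero Vandermonde determinant. Hence P is in general position for all small ξ > 0.

**Lemma 1.** *If 0 < ρ < 1/4 and ξM² ≤ ρ/(12S), then in P*

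$$\min_{|s|\le 5S}\mathrm{cnt}_{-\rho}(s,y_k)\ \le\ \mathrm{Depth}(q_k)-k\ \le\ \min_{|s|\le S}\mathrm{cnt}_{\rho}(s,y_k).$$

*Proof.* Each coordinate moves by at most ζ = ξM² ≤ 1/48. For |s| ≤ 5S, let H_s be the closed halfplane below the line of slope s through the moved probe q_k. The vertical offset of any point from this line differs from its unperturbed value by at most 2ζ(1 + |s|) ≤ ρ. So H_s contains exactly k probes, and between cnt_{−ρ}(s, y_k) and cnt_ρ(s, y_k) points of B. If |s| ≤ S, it contains no guard. This proves the upper bound and shows that Depth(q_k) ≤ |B| + N.

An optimal halfplane therefore misses a guard from each group. We may assume that its boundary passes through q_k, and write it as λY ≤ sX in coordinates centered there. Choose a missed guard with sX ≥ 0. It satisfies 0 < Y ≤ 4S + 2ζ and λY > |s|(1 − 2ζ). Thus λ > 0, and after scaling to λ = 1 we have |s| < (4S + 2ζ)/(1 − 2ζ) ≤ 5S. The optimal halfplane is one of the H_s, which proves the lower bound. □

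### 3.4. The Three-Point Bound

We construct one input with quadratically many variants. Each variant lowers the depth of a probe, and a single query can expose at most one variant.

Let Δ ≥ 0 be an integer, R = 2Δ + 1, and N = ⌊M/(10R)⌋ ≥ 2. A *target* is a triple τ = (i₀, j₀, k₀) of positive integers with i₀ + j₀ = k₀ ≤ N. There are N(N−1)/2 targets. Take u, v ∈ (0,1), θ ∈ (1,2) and a small ε > 0. For τ a target or τ = (0,0,0), define *heights*, for 1 ≤ i, j, k ≤ N, by

$$\begin{aligned}a_i&=u+i\theta-\varepsilon(i-i_0)^2,\\ b_j&=v+j\theta-\varepsilon(j-j_0)^2,\\ c_k&=u+v+k\theta+\varepsilon\big((k-k_0)^2-\tfrac12\big).\end{aligned}$$

For small ε, each sequence increases with gaps at least 1/2. Whenever i + j = k,

$$c_k-a_i-b_j=\varepsilon\big((i-i_0)^2+(j-j_0)^2+(k-k_0)^2-\tfrac12\big).\tag{1}$$

This equals −ε/2 if (i, j, k) = τ, and is at least ε/2 otherwise.

Let B consist of R copies of each (1, a_i) and each (−1, b_j). Apply Section 3.3 with y_k = c_k/2, S = 2N + 4 and ρ = ε/8. This is possible because 3(2RN + N) + 2 ≤ M. Use the same numbering of points for every τ. Call the result P_τ, and write P₀ for τ = (0,0,0).

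A query *touches* τ if its three points are a copy of (1, a_{i₀}), a copy of (−1, b_{j₀}), and the probe q_{k₀}. It touches at most one target.

**Lemma 2.** *Fix a three-point query. For almost every (u, v, θ), all sufficiently small ε, and then all sufficiently small ξ, the query has the same answer on P₀ and P_τ for every target τ that it does not touch.*

*Proof.* Treat the heights as variables. The query is a polynomial in ξ and at most three distinct heights. If it vanishes identically, we are done. Otherwise let p be the coefficient of the lowest power of ξ that occurs. It suffices to show that p has the same nonzero sign at the heights of P₀ and of P_τ.

At ε = 0, the heights a_i, b_j, c_k are linear forms in (u, v, θ), with coefficient vectors (1,0,i), (0,1,j), (1,1,k). Any two distinct forms are independent. Three are dependent exactly when they all come from one sequence, or are a_i, b_j, c_{i+j}.

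If the forms in the query are independent, then p is nonzero at ε = 0 for almost every (u, v, θ). Continuity in ε finishes this case.

Otherwise the three forms range over a plane Λ = 0, where Λ is their linear relation. Write p = Λ^e p′ with p′ not divisible by Λ. Then p′ does not vanish identically on that plane. As in the first case, it has the same nonzero sign on all our inputs. It remains to consider Λ.

If the heights come from one sequence, Λ annihilates affine functions of the index, but not the square of the index. Since τ affects only the affine part of each sequence, Λ has a nonzero value independent of τ. If Λ = c_{i+j} − a_i − b_j, then (1) makes it positive on both inputs, because the query does not touch τ. □

**Theorem 1.** *For integers 0 ≤ Δ ≤ M/60, every three-point algorithm that computes all depths with error Δ has cost Ω(M + M²/(Δ+1)²).*

*Proof.* Assume M is large, so that N ≥ 2. We first compare depths.

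In P₀, suppose cnt_{−ρ}(s, y_k) counts R(i−1) points in the right column and R(j−1) in the left, with i + j ≤ k. The uncounted heights a_i and b_j satisfy a_i + b_j > c_k − 2ρ. But (1) gives a_i + b_j ≤ c_{i+j} − ε/2 ≤ c_k − 4ρ, a contradiction. By Lemma 1,

$$\mathrm{Depth}(q_k)\ge k+R(k-1)\quad\text{in }P_0.$$

In P_τ, take s = (a_{i₀} − b_{j₀})/2. The line of slope s through (0, y_{k₀}) passes ε/4 below both (1, a_{i₀}) and (−1, b_{j₀}). By Lemma 1,

$$\mathrm{Depth}(q_{k_0})\le k_0+R(k_0-2)\quad\text{in }P_\tau.$$

Since R > 2Δ, no output is correct for both P₀ and P_τ.

Each tree has finitely many queries. By Fubini's theorem we can fix (u, v, θ) outside the exceptional sets of Lemma 2 for almost every tree. Then choose ε, and after it ξ, so small that the lemma's conclusion holds for every query of the tree with probability at least 0.9.

Suppose the cost is at most N(N−1)/20. Some target τ is then touched in the run on P₀ with probability at most 0.1. With probability at least 0.8, the tree gives the same output on P₀ and P_τ. Yet it is correct on both with probability at least 1/3, a contradiction. This proves the quadratic term, using only the depths of the probes.

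For the linear term, take a regular M-gon, in which all depths are 1. If the cost is at most M/30, some vertex is examined with probability at most 0.1. Moving that vertex to a generic point near the center raises its depth to at least M/3, and the same contradiction follows. □

### 3.5. The Max-SAT Reduction

We now allow arbitrary algorithms on a word RAM. The slope of a halfplane will encode half of a truth assignment, and the choice of probe will encode the other half. We first put Max-SAT in arithmetic form.

**Lemma 3.** *Given a CNF formula with n variables and m ≤ 2^{n^{1/3}} clauses, one can compute in time 2^{o(n)}:*

- *integers N = 2^{n/2+o(n)} and A, F ≤ 2^{o(n)};*
- *for 1 ≤ f ≤ F, positive integers a_f, b_f ≤ A and the table of a periodic function w_f: ℤ → {0,1}.*

*The function*

$$V(i,k)=\sum_{f=1}^F w_f(a_fi+b_fk)$$

*attains its minimum over ℤ² in {1, …, N}². The Max-SAT optimum is computable from this minimum in polynomial time.*

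*Proof.* We may assume that no clause repeats a variable. Let Ch_d be the Chebyshev polynomial of degree d, and put

$$\varphi(z)=\mathrm{Ch}_d\big(1+\tfrac{1-z}{n}\big)\big/\mathrm{Ch}_d\big(1+\tfrac1n\big).$$

Then φ(0) = 1. For a suitable d = O(n^{5/6}), we have |φ(z)| ≤ 2(1 + n^{−1/2})^{−d} ≤ 1/(8m) on [1, n].

Apply φ to the number of true literals in each clause, and sum over the clauses. The resulting polynomial Φ has degree at most d and is within 1/8 of the number of violated clauses. Expand it as Σ_J Φ_J χ_J over the D ≤ (n+1)^d parity characters on at most d variables. This takes time 2^{o(n)}. Since |Φ| ≤ m, also |Φ_J| ≤ m.

Let e_J be an integer nearest to 4DΦ_J. List the Boolean function (1 + sign(e_J)χ_J)/2 exactly |e_J| times, for each J. This gives functions g₁, …, g_F with F ≤ 2^{o(n)}, each depending on at most d variables. At every assignment, (2Σg_f − F)/(4D) is within 1/4 of the number of violated clauses. So it suffices to minimize Σg_f.

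Put ℓ = ⌈2 log₂ n⌉ and r = ⌈n/(2ℓ)⌉. Divide the variables into 2r blocks of size at most ℓ. Give the blocks distinct primes in (2^ℓ, 2^{ℓ+1}), which exist for large n. A pair (i, k) ∈ ℤ² defines an assignment as follows. A block with prime p reads the low bits of i mod p if it is among the first r blocks, and of k mod p otherwise. By the Chinese remainder theorem, every assignment arises with 1 ≤ i, k ≤ N := 2^{r(ℓ+1)}.

Let b_f be the product of the primes of the i-blocks used by g_f, and let a_f be the product for its k-blocks. These numbers are coprime and at most A := 2^{d(ℓ+1)}. The residue of a_f i + b_f k modulo a_f b_f determines both i mod b_f and k mod a_f. It therefore determines the value of g_f, and this defines w_f. □

The function w_f oscillates, while the number of points below a given height can only increase. We get around this by storing the nondecreasing function z + w_f(z) in one column, and z in its mirror image. When a line pivots about a probe, the linear terms cancel.

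Put L = 7AN, η = 1/(8A) and ρ = η/2. Define a multiset B₁ by taking, for every integer z ∈ (−L, L]:

1. for each f, exactly 1 + w_f(z) − w_f(z−1) copies of (a_f/b_f, (z − ½)/b_f), with w_f(−L) read as 0;
2. for each f, one copy of (−a_f/b_f, (z − ½)/b_f);
3. 2F copies each of (1, z − 1 + η) and (−1, z − 1 + η).

Points of the third kind penalize slopes far from an integer. Note that |B₁| = O(FL). Set

$$E(k)=\sum_f(2L+2b_fk)+2F(2L+2k).$$

**Lemma 4.** *Take B = B₁. Let k ∈ {1, …, N}, |s| ≤ 5N and |σ| ≤ ρ, and let i be an integer nearest to s. Then cnt_σ(s, k) ≥ E(k) + V(i, k), with equality if s = i.*

*Proof.* Fix f and drop it from the notation. The last indices counted in its two columns are

$$z_\pm=\lfloor \pm as+bk+b\sigma+\tfrac12\rfloor\in(-L,L].$$

By telescoping, these columns contribute 2L + z₊ + z₋ + w(z₊). Since |bσ| ≤ 1/16, we always have z₊ + z₋ ≥ 2bk − 1. If |s − i| ≤ 2η, then |a(s − i)| ≤ 1/4, so z_± = ±ai + bk. In that case the contribution is exactly 2L + 2bk + w(ai + bk).

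Write θ = s − i. Points of the third kind contribute

$$2F\big(2L+2k+\lfloor\theta+1-\eta+\sigma\rfloor+\lfloor-\theta+1-\eta+\sigma\rfloor\big).$$

Both floors are nonnegative, and both vanish when θ = 0. This proves the lemma for |θ| ≤ 2η. If |θ| > 2η, one floor is at least 1. The total is then at least E(k) − F + 2F ≥ E(k) + V(i, k). □

**Theorem 2.** *Fix 0 ≤ β < 1/2 and κ ≥ 1. Suppose all depths can be computed with error M^β in time O(M^κ), for points in general position with O(log M)-bit integer coordinates. Then Max-SAT with n variables and at most 2^{n^{1/3}} clauses of arbitrary width can be solved in time*

$$2^{\kappa n/(2-2\beta)+o(n)}.$$

*The reduction is deterministic.*

*Proof.* Put

$$M_0=3(|B_1|+N)+2=2^{n/2+o(n)},\qquad R=\big\lceil(3M_0^\beta)^{1/(1-\beta)}\big\rceil,\qquad M=RM_0.$$

Then M^β ≤ R/3 and M = 2^{n/(2−2β)+o(n)}. Apply Section 3.3 with B equal to R copies of B₁, y_k = k and S = N. Lemmas 1 and 4 give

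$$\min_{i\in\mathbb Z}V(i,k)\ \le\ \frac{\mathrm{Depth}(q_k)-k}{R}-E(k)\ \le\ \min_{1\le i\le N}V(i,k).$$

By Lemma 3, the minimum of the middle expression over k is min V. Approximate depths change this minimum by at most 1/3, so rounding recovers it.

It remains to bound the precision. Every b_f divides the product Π ≤ N of the primes of the i-blocks. Hence the unperturbed coordinates have common denominator 8AΠ. This denominator and their magnitudes are M^{O(1)}. Each orientation determinant is a nonzero quadratic in ξ whose nonzero coefficients have magnitudes between M^{−O(1)} and M^{O(1)}. So ξ = M^{−c}, for a large constant integer c, ensures general position and the hypothesis of Lemma 1. Clearing denominators gives O(log M)-bit integers. The construction takes time M·2^{o(n)}. □

### 3.6. The Approximation Algorithm

The algorithm finds about (M/Δ)² halfplanes that suffice for all points, estimates their counts, and gives each point the least estimate of a halfplane containing it. Throughout, P is in general position. "With high probability" means with probability 1 − M^{−c}, for any desired constant c.

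Write p̂ = (p, 1) ∈ ℝ³ and H(h) = {p : h·p̂ ≥ 0}. A vector h = ±û × ŵ, for distinct u, w ∈ P, is *spanned* by u and w. For such a vector, the sign of h·p̂ is an orientation query.

For Z ⊆ P with |Z| ≥ 3, the planes ẑ^⊥ (z ∈ Z) divide ℝ³ into closed pointed cones, which we call *cells*. Their extreme rays are spanned by pairs from Z. We call their two-dimensional faces *walls*. By the zone theorem [5], the sum over all cells of the squared number of walls is O(|Z|²).

Call Z an *ε-net* for a multiset Y if every wedge {p : h·p̂ > 0 > h′·p̂} that avoids Z contains at most ε|Y| elements of Y. A random sample of O(ε⁻¹ log(1/(εψ))) elements is an ε-net with probability at least 1 − ψ [13]. If h and h′ lie in a common cell, their wedge avoids Z.

**Lemma 5.** *Fix an integer r ≥ 2. Let Y be a multiset of points of P and 𝓗 a set of spanned vectors. One can divide 𝓗 into O(r² log² r) classes, and for each class divide Y into Y⁺, Y⁻ and Y⁰, so that |Y⁰| ≤ |Y|/r and every h in the class has h·p̂ ≥ 0 on Y⁺ and h·p̂ ≤ 0 on Y⁻. This takes time O_r((|Y| + |𝓗|) log M), uses only orientation queries, and succeeds with high probability.*

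*Proof.* Sample a set Z of size O(r log r) that is a 1/(12r)-net for Y with probability at least 1/2. Add points of P if needed so that |Z| ≥ 3.

Let h = ±û × ŵ, and choose a cell containing h. If h lies on a wall of that cell, assign it that wall. Otherwise the plane û^⊥ passes through the interior of the cell and crosses two walls. Assign h these two walls, and note that h lies in the cone they generate. The assignment is determined by the orientations of triples in Z ∪ {u, w}. By the zone theorem there are O(|Z|²) possible assignments, and these are the classes.

All vectors in a class are nonnegative combinations of the same four or fewer extreme vectors of one cell. Put p in Y⁰ if two of these vectors have strictly opposite signs on p̂. Otherwise put p in Y⁺ or Y⁻ according to their common weak sign. Then Y⁰ lies in at most 12 wedges avoiding Z, so |Y⁰| ≤ |Y|/r if Z is a net. Check this inequality directly, and resample up to O(log M) times if it fails. □

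**Lemma 6.** *Fix δ > 0. Let Y and 𝓗 be as above, with |Y| ≤ ν ≤ M^{O(1)}. With high probability, the numbers |{p ∈ Y : h·p̂ > 0}| for all h ∈ 𝓗 can be estimated within O(√ν log^{3/2} M). This takes time (ν^{1+δ} + |𝓗|) log^{O(1)} M and uses only orientation queries.*

*Proof.* Choose a large constant r and round ν up to a power of r². If ν = 1, count directly. Otherwise apply Lemma 5 and treat each class separately.

For h spanned by u and w, the part Y⁻ contributes nothing. The part Y⁺ contributes its size minus its copies of u and w, which we look up. If Y⁰ is nonempty, draw a sample Y′ of min(|Y⁰|, ν/r²) of its elements without replacement. Recurse on Y′ with bound ν/r², and multiply the result by |Y⁰|/|Y′| ≤ r.

By Hoeffding's inequality for sampling without replacement [14], the scaled sampling error is at most

$$(\nu/r)\sqrt{\lambda r^2/\nu}=\sqrt{\lambda\nu},$$

except with probability 2e^{−2λ}. Take λ to be a large multiple of log M, and apply a union bound over all vectors and levels. The total error satisfies e(ν) ≤ √(λν) + r·e(ν/r²), so e(ν) = O(√(λν) log ν).

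Each vector takes part in one subproblem per level. The sum of the size bounds of the subproblems grows by a factor O(log² r) per level, over log ν/(2 log r) levels. For large r, the total is O(ν^{1+δ}). □

**Algorithm 1:** All depths with error Δ ≥ 8.

1. Sample a Δ/(4M)-net Z for P, with 3 ≤ |Z| = O((M/Δ) log M). Let 𝓗 consist of all vectors spanned by pairs from Z.
2. Sample ν = Θ((M/Δ)² log³ M) points from P with replacement, and apply Lemma 6. Multiply each estimate by M/ν and add 2.
3. Process 𝓗 in increasing order of estimate. For each h, give its estimate to every remaining point of P in H(h), and delete those points.

**Theorem 3.** *For every fixed δ > 0 and all 1 ≤ Δ ≤ M, all depths of M points in general position can be computed with error Δ, with high probability, in time O(M^δ(M + M²/Δ²)). The input is accessed only through orientation queries and coordinate comparisons.*

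*Proof.* For Δ < 8, use the exact quadratic algorithm. Otherwise run Algorithm 1.

Let H(h₀) attain the depth of q. The vector h₀ is a nonnegative combination of the extreme vectors of a cell of Z. Since h₀·q̂ ≥ 0, one of these vectors g has g·q̂ ≥ 0. A point of P in H(g) but not in H(h₀) either spans g or lies in a wedge avoiding Z. Hence

$$\mathrm{Depth}(q)\ \le\min_{h\in\mathcal H,\ q\in H(h)}|P\cap H(h)|\ \le\ \mathrm{Depth}(q)+\Delta/4+2\ \le\ \mathrm{Depth}(q)+\Delta/2 .$$

By Hoeffding's inequality and Lemma 6, step 2 estimates each |P ∩ H(h)| within O(Mν^{−1/2} log^{3/2} M). This is at most Δ/2 if the constant in ν is large enough. Step 3 gives q the least estimate over halfplanes containing it, so the total error is at most Δ.

For step 3, maintain the convex hull of the remaining points in the structure of Overmars and van Leeuwen [20]. If its bridges are found by nested binary search, it needs only the permitted queries and polylogarithmic time per update.

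To find a remaining point in H(h), take a point u spanning h and locate it by binary search in a fan triangulation of the hull. If u lies in a triangle, one corner of that triangle is in H(h). If u is outside the hull, find the two tangent vertices from u by binary search. The hull meets H(h) exactly when one of these vertices is in H(h). Hulls with fewer than three vertices are checked directly.

Each search either deletes a point or finishes a vector, so step 3 takes time (M + |𝓗|) log^{O(1)} M. Applying Lemma 6 with δ/3 gives the stated running time. □

## 4. Consequences for the Tukey Test

The Tukey test reports only a list of suspects, which might be cheaper to compute than the depths. The next result shows that it is not, up to logarithmic factors.

**Corollary 1.** *Fix a significance level α ∈ (0,1). For two counters and a suitable T = O(log M), computing the list reported by the Tukey test [10, Alg. 3] takes Ω(M²/log² M) three-point queries. An O(M^κ) algorithm for this list, with κ ≥ 1, would solve the Max-SAT problem of Theorem 2 in time 2^{κn/2+o(n)}.*

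*Proof.* With two counters, the random projections are almost surely invertible and so preserve depth. The test then flags a machine exactly when its total depth over time is at most the mean total minus

$$\Gamma=\frac{(M-1)(\sqrt M+3)}{2}\sqrt{\frac{T\ln((M+1)/\alpha)}{2M}}=O\big(M\sqrt{T\log M}\big).$$

Let P be an input from Section 3.4 or 3.5. Let Q consist of its probes and its lexicographically first point, which has depth 1. Then |Q| ≤ M/10 + 1. We recover all depths in Q using O(log M) runs of the test, with T = 2J + 1.

At the first time, the machines report P. At each other time they report (1,0), …, (M,0) in an order of our choice. Position z ≤ M/2 has depth z. The threshold Θ, the mean total minus Γ, does not depend on the orders.

Every integer in [M/4, 3M/4] is the sum of at least M/4 − 1 ordered pairs of positions in [1, M/2]. Each machine already placed excludes at most two of these pairs. So over two times we can greedily give each machine of Q any prescribed sum in this range. Over 2J times, we can prescribe any integer totals e_q ∈ [J⌈M/4⌉, J⌊3M/4⌋].

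Machine q is flagged exactly when e_q ≤ Θ − Depth(q). The right side equals JM/2 + O(J + M + Γ). It lies inside the available range when J is a sufficiently large multiple of log M. Simultaneous binary searches therefore find ⌊Θ⌋ − Depth(q) for all q ∈ Q, and the point of depth 1 reveals ⌊Θ⌋.

If the implementation is randomized, repeat each run O(log M) times and take majorities. The quadratic bound of Theorem 1 and the reduction of Theorem 2 use only the depths of probes, so both claims follow. □

A small tolerance removes this cost when the projected points are in general position. The test compares each machine's normalized score with the mean score, and error Δ in the depths changes this difference by at most 4Δ/(M−1). With Δ = √M and T polynomial in M, Theorem 3 computes all these differences within O(M^{−1/2}), with high probability, in time O(TM^{1+δ}). If the threshold is raised by 4Δ/(M−1), then with high probability the resulting test flags only machines that the exact test flags.

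## 5. Conclusions

Computing all planar Tukey depths takes Θ(M²) three-point queries. For points in general position and error M^β, the optimal exponent in this model is max(1, 2−2β). Near-linear cost, as stated in [10], is therefore available at error about √M and at no polynomially smaller error.

For unrestricted algorithms our result is an implication and not an unconditional bound: the stated O(M log M) running time would solve Max-SAT with polynomially many clauses of any width in time 2^{n/2+o(n)}. We have not determined the complexity of exact depths for random samples from a smooth distribution.
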